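# High-Probability Regret Bounds for Streaming Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic multi-armed bandits in which $n$ arms arrive in a single-pass stream and at most $m<n$ of them can be stored. Maiti, Patil and Khan showed that the expected regret over $T$ pulls must grow like $T^{2/3}$. We determine the probability with which this regret can be forced.

For *lower bounds*, we show that when $\eta\ge14\sqrt{m/n}$, every algorithm has an instance on which its regret is $\Omega\big((\eta^2n)^{1/3}T^{2/3}\big)$ with probability at least $1-\eta$. For $m\ge2$ and large $T$, both the regret and the range of $\eta$ are optimal up to absolute constants.

For *smaller regret*, we find an infinite sequence of thresholds. A single pass can attain the regret exponent of $p$-pass algorithms with probability of order $(m/n)^{1-1/p}$, and this order is optimal. For $p=2$ we also find the leading constant.

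## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a learner makes $T$ pulls among $n$ arms with unknown reward distributions. Its regret is the mean reward it loses by not always pulling the best arm. When all arms are available throughout, the optimal expected regret is $\Theta(\sqrt{nT})$ (Audibert and Bubeck, 2009). In the streaming version, the arms arrive one at a time, only $m<n$ fit in memory, and a discarded arm is lost.

Maiti, Patil and Khan (2020) proved that every single-pass algorithm has expected regret $\Omega(T^{2/3}/m^{7/3})$. The conference version of their paper gains a factor $n^{1/3}$. Wang (2023) raised the bound to $\Omega(n^{1/3}T^{2/3})$ for $m\le n/20$ and gave a matching algorithm. He, Ye and Zhang (2025) obtained the order $(n-m)n^{-2/3}T^{2/3}$ for all $2\le m<n$ and large $T$, up to logarithmic factors in $n$. With $p$ passes, the exponent of $T$ becomes
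$$\alpha_p=\frac{2^p}{2^{p+1}-1},\qquad \alpha_1=\tfrac23,\quad\alpha_2=\tfrac47,\quad\alpha_3=\tfrac8{15},\ \dots$$
(Agarwal, Khanna and Patil, 2022; Li et al., 2023; He et al., 2025).

These results settle the expectation, but they leave open how often a single-pass algorithm can escape the $T^{2/3}$ barrier. The closest statement we know is Wang's remark that his lower bound holds with some constant probability.

The hard instances of Maiti et al. and of Wang cannot push that probability beyond about $1/2$. In each of them, either the last arm is far better than the others, or all means are close. An algorithm can toss a coin, and then either skip to the last arm or compare all arms carefully.

### 1.1 Our Contribution

Let $\pi(r)$ be the largest probability with which a single-pass algorithm can guarantee regret at most $r$ on every instance.

**Lower bound with high probability:** For all $1\le m<n\le T$ and $r>0$, we prove (Theorem 2) that
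$$\pi(r)\le 7\sqrt{\frac mn}+60\left(\frac{r}{n^{1/3}T^{2/3}}\right)^{3/2}.$$
Thus, with $o(n)$ memory, the probability of regret $o(n^{1/3}T^{2/3})$ tends to zero. For $m\ge2$ and $r\ge CnT^{4/7}$, this bound, capped at one, is tight up to an absolute constant (Theorem 6).

Theorem 2 also covers $m$ close to $n$. It implies the bound of Maiti et al. for every $m<n$, and that of Wang. The improvement is in the probability guarantee, since the order of the expectation was already known.

**Regret below $T^{2/3}$:** Fix $2\le m<n$ and let $T\to\infty$. Theorems 3, 7 and 9 and Corollary 8 give the following.

| Target regret $r$ | Success probability $\pi(r)$ |
|---|---|
| $T^{4/7}\ll r\ll T^{2/3}$ | $\big(1\pm O((m/n)^{1/4})\big)\sqrt{(m-1)/n}$ |
| $T^{\alpha_p}\ll r\ll T^{\alpha_{p-1}}$, $p\ge2$ | $\Theta_p\big((m/n)^{1-1/p}\big)$ |
| $\sqrt T\ll r\le T^{1/2+o(1)}$ | $m/n+o(1)$ |

So all the multi-pass exponents already appear in the single-pass problem. Also, increasing $m$ from $2$ to $n/2$ changes the expected regret by at most logarithmic factors, while it changes these probabilities polynomially.

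**Techniques:** Our hard instances are increasing staircases of means that stop rising at an unknown point. Such sequences are a familiar obstacle in online selection, and blocks with a rising base mean occur in Li et al. (2023). The comparison with a planted arm follows Maiti et al. The sequence of accuracies comes from batched bandits (Perchet et al., 2016; Gao et al., 2019). Rounding estimates on a randomly shifted grid is a standard device, used for example by Impagliazzo et al. (2022).

Our algorithms rest on a dichotomy. If many nearly optimal arms precede the best arm, a random arm has a fair chance of being a good benchmark. If few do, the best arm has a fair chance of being stored without being recognized.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The relation $f\ll g$ means that $f/g\to0$ as $T\to\infty$. Constants are absolute unless a dependence on $p$ is indicated.

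## 2 Model and Problem Definition

An instance is a sequence of $n$ reward distributions on $[0,1]$. Arm $i$ arrives $i$-th and has mean $\mu_i$, and all rewards are independent. We fix a best arm $i^*$, with mean $\mu^*$. The *gap* of arm $i$ is $\mu^*-\mu_i$, and an arm is *$\varepsilon$-best* if its gap is at most $\varepsilon$.

An algorithm knows $n$, $m$ and $T$, and may be randomized. It can pull only stored arms. Between pulls it may discard arms, and it may read the next arm whenever fewer than $m$ are stored. The arriving arm therefore counts towards the memory. Our lower bounds allow the algorithm to remember its entire history. Our algorithms keep $O(p)$ numbers besides the stored arms and their statistics.

**Definition 1 (Regret).** If $i_t$ is the arm chosen at pull $t$, the regret is the random variable $R(T)=\sum_{t=1}^T(\mu^*-\mu_{i_t})$.

**Definition 2 (Minimax Success Probability).** Given a target $r$, a run *succeeds* if $R(T)\le r$. We set
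$$\pi(r)=\sup_{\mathcal A}\ \inf_{\mathcal I}\ \mathbb P[R(T)\le r],$$
where $\mathcal A$ ranges over algorithms, which may depend on $r$, and $\mathcal I$ over instances.

Inverting $\pi$ gives a minimax quantile in the sense of Ma, Verchand and Samworth (2024).

At the moment of pull $t$, let $x(t)$ be the number of arms read so far and $M(t)$ the set of stored arms. Let $N_i(t)$ count the pulls of arm $i$ among the first $t$.

## 3 Regret Lower Bound with High Probability

We first collect the standard tools for comparing two instances.

**Lemma 1.** *Fix an algorithm. Let $P,P'$ be the laws of its run on two instances with means $(\mu_i)$ and $(\mu_i')$.*

*(i) If the instances agree on all arms before $i$, then the run up to the moment arm $i$ is read (the whole run, if it is never read) has the same law under $P$ and $P'$.*

*(ii) Suppose both instances are Bernoulli, with means in $[1/4,3/4]$. Let $A$ be an event determined by the history up to pull $t$, and put $D=\frac{16}3\sum_i\mathbb E_P[N_i(t)](\mu_i-\mu_i')^2$. Then*
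$$|P(A)-P'(A)|\le\sqrt{D/2},\qquad P'(A)\le2P(A)+2D,\qquad P(A)\le2P'(A)+2D.$$

*Proof.* Part (i) follows by coupling the two runs.

The KL-divergence from Bernoulli$(a)$ to Bernoulli$(b)$ is at most $(a-b)^2/(b(1-b))$. By the chain rule (Lattimore and Szepesvári, 2020, Lemma 15.1), the divergence between the two histories is at most $D$. The first inequality is then Pinsker's. The other two follow from $(\sqrt{P(A)}-\sqrt{P'(A)})^2\le D$, which holds because the squared Hellinger distance is at most the KL-divergence (Tsybakov, 2009, Lemma 2.4). ∎

We can now state the main theorem.

**Theorem 2.** *Let $1\le m<n\le T$.*

*(a) For every $r>0$,*
$$\pi(r)\le7\sqrt{\frac mn}+60\sqrt{\frac{r^3}{nT^2}}.$$
*In particular, if $14\sqrt{m/n}\le\eta\le1$, every algorithm has an instance on which $R(T)>\frac1{25}(\eta^2n)^{1/3}T^{2/3}$ with probability at least $1-\eta$.*

*(b) Every algorithm has an instance on which $R(T)>\frac1{12}(n-m)^{1/3}T^{2/3}$ with probability at least $(n-m)/(7n)$.*

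*Proof of (a).* Put $K=2m+3+384r^3/T^2$. Since $2m+3\le5m$, the claimed bound is at least $3\sqrt{K/n}$. It exceeds one if $K\ge n$ or $r>T/12$, so assume that neither holds. Set
$$L=\big\lceil\sqrt{n/K}\big\rceil,\qquad \epsilon=3r/T\le1/4,\qquad t=\min\{T,\lfloor4Lr\rfloor+1\}.$$
Split $[n]$ into consecutive nonempty blocks $B_1,\dots,B_L$, each of size at most $\lceil n/L\rceil$. Let $b(i)$ be the index of the block containing $i$. We use the following Bernoulli instances.

- In $\mathcal I_0$, each arm of $B_b$ has mean $\frac14+\frac b{4L}$.
- $\mathcal I_i'$ is obtained from $\mathcal I_0$ by raising the mean of arm $i$ by $\epsilon$.
- $\mathcal I_i$ is obtained from $\mathcal I_i'$ by setting to zero all means in the blocks after $B_{b(i)}$.

Fix an algorithm and let $P_0,P_i',P_i$ be the corresponding laws.

The *checkpoint* of block $b$ is the earlier of two moments: pull $t$, and the reading of the first arm after $B_b$. Let $Z_b$ consist of the arms of $B_b$ that, at this checkpoint, are stored or have received more than $T/2$ pulls. Then $|Z_b|\le m+1$. Define
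$$A_i=\{i\in Z_{b(i)}\},\qquad F_i=\{x(t)\in B_{b(i)}\text{ and }x(t)<i\}.$$

**Observation 1.** *A successful run on $\mathcal I_i$ lies in $A_i\cup F_i$.*

Every arm other than $i$ has gap at least $\epsilon$, so a successful run pulls arm $i$ at least $2T/3$ times. Such a run has also reached $B_{b(i)}$ by pull $t$. This is clear if $t=T$. Otherwise it holds because arms in earlier blocks have gap at least $1/(4L)$ and $t>4Lr$.

Hence $F_i$ occurs if $x(t)<i$. If $x(t)\ge i$, arm $i$ has been read by the checkpoint of its block. It is then either still stored or has already received all of its pulls, and $A_i$ occurs. This proves the observation.

By Lemma 1(i), $P_i(F_i)=P_0(F_i)$. At most $\lceil n/L\rceil-1$ of the events $F_i$ occur in any run, so
$$\sum_iP_i(F_i)\le n/L.\tag{1}$$

The event $A_i$ is decided at the checkpoint, so Lemma 1(i) also gives $P_i(A_i)=P_i'(A_i)$. By Lemma 1(ii),
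$$P_i(A_i)\le2P_0(A_i)+96\frac{r^2}{T^2}\,\mathbb E_0[N_i(t)].$$
All blocks are compared with the same instance $\mathcal I_0$, so they share a single budget $\sum_iN_i(t)=t$. Using $96r^2/T^2<1$, we get
$$\sum_iP_i(A_i)\le2L(m+1)+96(4Lr+1)\frac{r^2}{T^2}\le LK.\tag{2}$$

Observation 1, together with (1) and (2), yields
$$\frac1n\sum_iP_i[R(T)\le r]\le\frac1L+\frac{LK}n\le2\sqrt{\frac Kn}+\frac Kn\le3\sqrt{\frac Kn}.$$
Some $\mathcal I_i$ has success probability at most this average. For the last assertion of (a), each of the two terms in the bound is at most $\eta/2$. ∎

*Proof of (b).* This part uses the kind of instances introduced by Maiti et al., and is included to cover every $m<n$. Put $k=n-m$, $r=k^{1/3}T^{2/3}/12$, $t=\lfloor2r\rfloor+1$ and $\epsilon=3r/T$. Let $\delta$ be the supremum of the algorithm's failure probability over all instances. Let $P_0$ be its law when all arms are Bernoulli$(1/2)$.

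If the last arm has mean one instead, the event $x(t)<n$ implies failure. So $P_0[x(t)<n]\le\delta$ by Lemma 1(i).

Let $D_i$ be the event that arm $i$ is discarded before pull $t$. At least $k$ of these events occur when $x(t)=n$. If arm $i$ is raised by $\epsilon$, then $D_i$ implies regret at least $5\epsilon T/6>r$. Lemma 1(ii) and $T\ge2$ now give
$$k(1-\delta)\le\sum_iP_0(D_i)\le2n\delta+96(2r+1)\frac{r^2}{T^2}\le2n\delta+\frac k9+\frac{3k}7.$$
Therefore $\delta>k/(7n)$. ∎

Since $n-m\ge n/(2m)$, part (b) gives $\mathbb E[R(T)]=\Omega(n^{1/3}T^{2/3}/m^{4/3})$ for every $m<n$. For $m\le n/2$ it gives $\Omega(n^{1/3}T^{2/3})$.

## 4 Matching Algorithms

This section shows that both terms in Theorem 2(a) are necessary. Throughout, $2\le m<n$.

Every algorithm stops after its $T$-th pull. We analyze it as if it finished exploring and then pulled its final arm $T$ more times, which can only increase the regret. If its rules would leave the memory empty at the end of the stream, it keeps arm $n$ and pulls that arm.

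### 4.1 Attaining the $p$-Pass Rate in One Pass

Fix $p\ge2$ and $\xi\in(0,1/2]$, and set
$$\kappa=\xi^{-2}\ln(2n/\xi),\qquad r_0=(4p+2)(n\kappa)^{1-\alpha_p}T^{\alpha_p}.$$
If $T<n\kappa$, then $r_0>T$ and every run has regret at most $r_0$. So assume $T\ge n\kappa$. Let $u=(T/(n\kappa))^{\alpha_p}$ and $\varepsilon_\ell=u^{-(1-2^{-\ell})}$ for $0\le\ell\le p$. Since $1/\alpha_p=2-2^{-p}$,
$$\varepsilon_0=1,\qquad \varepsilon_{\ell-1}/\varepsilon_\ell^2=u,\qquad \varepsilon_pT=n\kappa u.\tag{3}$$

Draw $U$ uniformly from $[0,1]$. To *measure arm $i$ at level $\ell\in[p]$*, pull it $\lceil\kappa/\varepsilon_\ell^2\rceil$ fresh times, take the empirical mean $\widehat\mu_{i,\ell}$, and compute its *cell*
$$c_{i,\ell}=\lfloor\widehat\mu_{i,\ell}/\varepsilon_\ell+U\rfloor.$$
An arm is measured at most once per level, so we may regard all the estimates as drawn in advance. Define
$$G_0=[n],\qquad G_j=\{i: c_{i,\ell}=c_{i^*,\ell}\text{ for all }\ell\le j\}.$$
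A run is *safe* if, for each $\ell$, it measures only arms of $G_{\ell-1}$ at level $\ell$, and its final arm is in $G_p$.

**Algorithm 1.** Let $\rho=(n/(m-1))^{1/p}$.

1. Draw $j$ uniformly from $\{0,\dots,p-1\}$. If $j=0$, set $a=1$. Otherwise draw $a$ uniformly from $[n]$. Draw $g$ uniformly from $\{0,\dots,\lceil\rho^{p-j-1}\rceil-1\}$.
2. Read and discard the arms before $a$. Set $\mathtt{top}=-\infty$.
3. For each arm $i=a,\dots,n$:
   - Measure it at levels $1,\dots,j+1$ in turn. As soon as $c_{i,\ell}\ne c_{a,\ell}$ for some $\ell\le j$, discard it and move on.
   - If $c_{i,j+1}<\mathtt{top}$, discard it and move on.
   - If $c_{i,j+1}>\mathtt{top}$, discard all other stored arms, and set $\mathtt{top}=c_{i,j+1}$ and $\mathtt{count}=0$.
   - Keep arm $i$ if and only if $\lfloor\mathtt{count}/(m-1)\rfloor=g$. Then increase $\mathtt{count}$ by one.
4. For $\ell=j+2,\dots,p$, measure the stored arms at level $\ell$ and keep those with the largest cell.
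5. Pull one surviving arm for the remaining time.

At most $m-1$ arms are kept between arrivals, so the memory bound is respected.

**Theorem 3.** *For each $p\ge2$ there is a constant $C_p$ such that, whenever $r\ge C_p(n\ln n)^{1-\alpha_p}T^{\alpha_p}$,*
$$\pi(r)\ge\frac1{4p}\Big(\frac{m-1}n\Big)^{1-1/p}.$$

*Proof.* Take $\xi=1/(6p)$, so that $\kappa=O_p(\ln n)$. Lemma 4 below gives an event of probability at least $1/2$ on which safe runs have regret at most $r_0$. Lemma 5 bounds the probability of a safe run given that event. ∎

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-3p\xi$, determined by $U$ and the estimates, on which arm $i^*$ has the largest cell at every level and every safe run has regret at most $r_0$.*

*Proof.* Let $\mathcal E$ be the event that $|\widehat\mu_{i,\ell}-\mu_i|\le\xi\varepsilon_\ell$ for all $i$ and $\ell$, and that no number $\mu^*/\varepsilon_\ell+U$ lies within $\xi$ of an integer. By Hoeffding's inequality, the first condition fails with probability at most $2np\,e^{-2\xi^2\kappa}\le p\xi$. The second fails with probability at most $2p\xi$.

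On $\mathcal E$ we have $c_{i,\ell}\le\lfloor\mu^*/\varepsilon_\ell+U\rfloor=c_{i^*,\ell}$. Moreover, each arm of $G_\ell$ has gap at most $(1+2\xi)\varepsilon_\ell\le2\varepsilon_\ell$. By (3), a safe run has regret at most
$$\sum_{\ell=1}^pn\cdot2\varepsilon_{\ell-1}\cdot\frac{2\kappa}{\varepsilon_\ell^2}+2\varepsilon_pT=(4p+2)n\kappa u=r_0.\qquad∎$$

**Lemma 5.** *Fix values of $U$ and the estimates for which $\mathcal E$ holds. Then Algorithm 1 is safe with probability at least $\rho^{1-p}/(2p)$.*

*Proof.* Let $n_j=|G_j\cap[i^*]|$. Let $j^*$ be the smallest $j\in\{0,\dots,p-2\}$ with $n_{j+1}\le n\rho^{-j-1}$, and put $j^*=p-1$ if there is none. The algorithm draws $j=j^*$ with probability $1/p$. Condition on this.

We have $a\in G_j\cap[i^*]$ with probability at least $\rho^{-j}$. This is trivial for $j=0$, and otherwise $n_j>n\rho^{-j}$ by the choice of $j^*$. Condition on such an $a$.

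Step 3 then measures an arm at level $\ell$ only if it lies in $G_{\ell-1}$. The variable $\mathtt{top}$ reaches its final value $c_{i^*,j+1}$ at the first member of $G_{j+1}$ from position $a$ onwards. From then on, $\mathtt{count}$ numbers the members of $G_{j+1}$ consecutively.

If $j=p-1$, then $g=0$. The memory ends with a nonempty subset of $G_p$, and the run is safe.

If $j\le p-2$, the number given to arm $i^*$ is less than $n_{j+1}\le(m-1)\rho^{p-j-1}$. So one of the possible values of $g$ keeps it. For that value, the survivors of level $\ell$ in Step 4 include $i^*$ and lie in $G_\ell$, and the run is safe.

In both cases, a suitable $g$ is drawn with probability at least $\rho^{j+1-p}/2$. Multiplying the three probabilities proves the lemma. ∎

### 4.2 Tightness of the Lower Bound

**Theorem 6.** *There is a constant $C$ such that, for all $2\le m<n\le T$ and $r\ge CnT^{4/7}$,*
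$$\pi(r)=\Theta\left(\min\left\{1,\ \sqrt{\frac mn}+\sqrt{\frac{r^3}{nT^2}}\right\}\right).$$

We use the following result of Jin et al. (2021). There is a single-pass algorithm, which we call SELECT, that holds one candidate besides the arriving arm. Given $\varepsilon\in(0,1)$ and a stream of $s$ arms, it makes at most $C_0s/\varepsilon^2$ pulls in expectation and returns an $\varepsilon$-best arm of that stream with probability at least $3/4$.

**Algorithm 2.** The parameter is $\eta\in[n^{-1/2},1]$. Let $s=\lceil\eta n\rceil$ and $\varepsilon=(\eta^2n/T)^{1/3}$.

1. Pull each arriving arm $\lceil\ln(8n)/\eta^2\rceil$ times, and compute $c_i=\lfloor\widehat\mu_i/\eta\rfloor$ from its empirical mean.
2. Choose a start $a$ and a cell $v$ by a fair coin tossed in advance. On heads, $a=1$ and $v$ is uniform on $\{0,\dots,\lfloor1/\eta\rfloor\}$. On tails, $a$ is uniform on $[n]$ and $v=c_a$.
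3. Feed the first $s$ arms $i\ge a$ with $c_i=v$ to SELECT as they arrive, using fresh pulls. If there are fewer than $s$, append simulated arms with reward zero.
4. Pull the returned arm for the remaining time. If it is simulated, pull arm $n$, which is held in the second slot.

*Proof of Theorem 6.* The upper bound is Theorem 2(a). Theorem 3 with $p=2$ gives $\pi(r)=\Omega(\sqrt{m/n})$, so it remains to obtain the other term. We may assume $r<T$. Then $T>n^{7/3}$ and $r\ge Cn^{7/3}$.

With probability at least $7/8$, every estimate in Step 1 is within $\eta$ of its mean. Fix such estimates. Every arm with cell $c_{i^*}$ then has gap at most $3\eta$. Let $G=\{i\le i^*:c_i=c_{i^*}\}$.

- If $|G|\le s$, then with probability at least $\eta/4$ the coin shows heads and $v=c_{i^*}$.
- If $|G|>s$, then with probability at least $\eta/2$ the coin shows tails and $a$ is one of the last $s$ members of $G$.

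In either event, SELECT receives arm $i^*$, and every real arm it receives has gap at most $3\eta$. By Markov's inequality and a union bound, with probability at least $1/2$ it returns an $\varepsilon$-best arm within $4C_0s/\varepsilon^2$ pulls. If that arm is simulated, then $\mu^*\le\varepsilon$ and arm $n$ is also $\varepsilon$-best.

Since $s\le2\eta n$, with probability at least $\frac78\cdot\frac\eta4\cdot\frac12\ge\frac\eta{10}$ we have
$$R(T)\le2n^2\ln(8n)+(24C_0+1)(\eta^2n)^{1/3}T^{2/3}.$$
The first term is at most $r/2$ when $C$ is large. The second is at most $r/2$ for $\eta=\min\{1,c\sqrt{r^3/(nT^2)}\}$ with a small constant $c$. Hence $\pi(r)\ge\eta/10$, provided this $\eta$ is at least $n^{-1/2}$. If it is smaller, the bound $\Omega(\sqrt{m/n})$ already suffices. ∎

## 5 Towards Square-Root Regret

In this section $n$, $m$ and $p$ are fixed, $T\to\infty$, and $r>0$ depends on $T$. All $o(1)$ terms are uniform over algorithms. By nesting the staircase of Section 3, we show that the probability in Theorem 3 has the right order for all targets up to the next exponent.

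**Theorem 7.** *Let $1\le m<n$, $p\ge2$ and $r\ll T^{\alpha_{p-1}}$. Then*
$$\pi(r)\le\min\left\{(2p-1)\Big(\frac mn\Big)^{1-1/p},\ \ \frac mn+\frac{n-m}{pn}\right\}+o(1).$$

*Proof.* Put $u=T^{\alpha_{p-1}}$ and, for $j\in[p]$,
$$\delta_j=\frac{u^{-(1-2^{1-j})}}{4np},\qquad t_j=\lfloor r/\delta_j\rfloor+1.$$
Then $\delta_{j+1}^2/\delta_j=\delta_1/u$ and $\delta_pT=\delta_1u$. Since $r\ll u$,
$$t_1\le\dots\le t_p=o(T),\qquad t_j\delta_{j+1}^2=o(1)\quad(j<p).\tag{4}$$
All instances below are Bernoulli, with means in $[1/4,1/2]$. The next observation follows from $t_j\delta_j>r$ and $2t_p\le T$.

**Observation 2.** *If all arms before position $y$ have gap at least $\delta_j$, a successful run has $x(t_j)\ge y$. If all arms other than $i$ have gap at least $\delta_p$, a successful run does not discard $i$ before pull $t_p$.*

*First bound.* Let $L=\lceil(n/m)^{1/p}\rceil$ and $\mathcal P_0=\{[n]\}$. For $j\in[p-1]$, form the partition $\mathcal P_j$ by splitting each block of $\mathcal P_{j-1}$ as evenly as possible into $L$ intervals, dropping empty ones. Blocks of $\mathcal P_{p-1}$ have size at most $\lceil n/L^{p-1}\rceil$.

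Let $B_j(i)$ be the block of $\mathcal P_j$ containing $i$, and let $b_j(i)\in[n]$ be its rank from the left in $\mathcal P_j$. Define the nondecreasing function
$$h(a)=\frac14+\sum_{j=1}^{p-1}\delta_jb_j(a).$$
In $\mathcal I_0$, arm $a$ has mean $h(a)$. In $\mathcal I_i$, it has mean $h(\min\{a,i\})+\delta_p\mathbf 1\{a=i\}$. Write $P_0$ and $P_i$ for the laws of a fixed algorithm. Let
$$F_j(i)=\{x(t_j)\in B_j(i)\text{ and }x(t_j)<i\},$$
and let $F_0(i)$ be the sure event. Lemma 1(i) gives $P_i(F_j(i))=P_0(F_j(i))$.

In $\mathcal I_i$, the arms before $B_j(i)$ have gap at least $\delta_j$. Consider a successful run, and the first $j\in[p-1]$ with $x(t_j)\ge i$, if there is one. Observation 2 shows that the run lies in
$$F_{p-1}(i)\ \cup\ \bigcup_{j=1}^{p-1}\big(F_{j-1}(i)\cap\{i\in M(t_j)\}\big).\tag{5}$$
As in (1), $\sum_iP_i(F_{p-1}(i))\le n/L^{p-1}$.

Now fix $j\in[p-1]$ and a block $B\in\mathcal P_j$ with last arm $e$. For $i\in B$, the means in $\mathcal I_i$ and $\mathcal I_e$ differ by at most $np\,\delta_{j+1}$. By (4) and Lemma 1(ii), the histories up to pull $t_j$ are within $o(1)$ in total variation. Since $F_{j-1}(i)\subseteq F_{j-1}(e)$ and $|M(t_j)|\le m$,
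$$\sum_{i\in B}P_i\big(F_{j-1}(i)\cap\{i\in M(t_j)\}\big)\le mP_e(F_{j-1}(e))+o(1)=mP_0(F_{j-1}(e))+o(1).$$
As $B$ ranges over $\mathcal P_j$, at most $L$ of the events $F_{j-1}(e)$ occur together, because their blocks must have the same parent in $\mathcal P_{j-1}$. Summing (5) over $i$ therefore gives
$$n\,\pi(r)\le\frac n{L^{p-1}}+(p-1)mL+o(1).$$
The first bound follows from $(n/m)^{1/p}\le L\le2(n/m)^{1/p}$.

*Second bound.* Here we plant one arm at each of several scales, as in Gao et al. (2019) and He et al. (2025). Let $Q$ be the law when all means are $1/4$, and let $Q_{i,j}$ be the law when arm $i$ is raised by $\delta_j$. Use the conventions $x(t_0)=0$ and $M(t_0)=\emptyset$. By Observation 2, success under $Q_{i,j}$ requires
$$x(t_{j-1})<i\le x(t_j)\qquad\text{or}\qquad i\in M(t_{j-1}).$$
The first event has the same probability under $Q$, by Lemma 1(i). So does the second, up to $o(1)$, by (4).

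Over all pairs $(i,j)\in[n]\times[p]$, a run belongs to at most $n$ events of the first kind and at most $(p-1)m$ of the second. Hence $np\,\pi(r)\le n+(p-1)m+o(1)$. ∎

**Corollary 8.** *If $\sqrt T\ll r\le T^{1/2+o(1)}$, then $\pi(r)\to m/n$.*

*Proof.* Theorem 7 applies for every $p$, so $\limsup\pi(r)\le m/n$.

For the converse, keep a uniformly random set of $m$ arms and stop reading at its last member. This set contains $i^*$ with probability $m/n$. Run on it the algorithm of Audibert and Bubeck (2009), whose expected regret is $O(\sqrt{mT})$, and apply Markov's inequality. ∎

### 5.1 The Leading Constant

**Theorem 9.** *Let $2\le m<n$, $\theta=\sqrt{(m-1)/n}$ and $T^{4/7}\ll r\ll T^{2/3}$. Then*
$$\theta(1-3\sqrt\theta)\le\liminf\pi(r)\le\limsup\pi(r)\le\frac\theta{1-\theta}.$$

*Proof of the upper bound.* We fit the staircase to the algorithm. Put $t=\lfloor4nr\rfloor+1$, $\epsilon=3r/T$ and $\tau=\sqrt{8t\epsilon^2/3}$. Then $t=o(T)$ and $\tau=o(1)$. Suppose an algorithm succeeds on every instance with probability at least $\eta+\tau$, where $\eta>0$. We show that $\eta\le\theta/(1-\theta)$.

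We construct positions $1=y_1<y_2<\cdots$ and give the arms in $[y_\ell,y_{\ell+1})$ the Bernoulli mean $\frac14+\frac\ell{4n}$. Suppose $y=y_\ell$ has been chosen. Let $P$ be the law when all arms from $y$ onwards have mean $\frac14+\frac\ell{4n}$. Put $S(i)=P[x(t)\ge i]$ and $s_\ell=S(y)$, so that $s_1=1$.

Raise an arm $i\ge y$ by $\epsilon$. A successful run on the resulting instance has $x(t)\ge y$ and does not discard $i$ before pull $t$. Lemma 1(ii) gives
$$\eta\le s_\ell-S(i+1)+P[x(t)>i,\ i\in M(t)].\tag{6}$$
In particular $s_\ell\ge\eta$. Let $w=2(m-1)s_\ell/\eta$ and $X=\lceil w\rceil$. If $y+X>n$, the construction stops.

Otherwise, sum (6) over $i=y,\dots,y+X-1$. At most $m-1$ stored arms precede arm $x(t)$, because reading that arm required a free slot. Thus
$$\sum_{z=1}^X\big(s_\ell-S(y+z)\big)\ge\eta X-(m-1)s_\ell=\eta\Big(X-\frac w2\Big)\ge\frac\eta{w+1}\cdot\frac{X(X+1)}2.$$
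The last inequality is equivalent to $(X-w)(w+1-X)\ge0$.

So some $z\in[X]$ satisfies $S(y+z)\le s_\ell-d$, where $d=\eta z/(w+1)\le\eta$. Set $y_{\ell+1}=y+z$. Lemma 1(i) gives $s_{\ell+1}=S(y+z)$, and hence
$$(s_\ell+\eta)^2-(s_{\ell+1}+\eta)^2\ge d(2s_\ell+\eta)\ge\frac{\eta^2}{m-1}(y_{\ell+1}-y_\ell).$$

When the construction stops, $y_\ell-1\ge n-1-w$. Telescoping gives
$$(1+\eta)^2\ge(s_\ell+\eta)^2+\frac{\eta^2(n-1)}{m-1}-2s_\ell\eta\ge\frac{\eta^2n}{m-1}.$$
Therefore $\eta\le\theta(1+\eta)$, as required. ∎

The lower bound uses the measurements of Section 4.1 with $p=2$.

**Algorithm 3.** The inputs are a random time $J\in[n]$ and random sets $W_y\subseteq\{y,\dots,n\}$ of size at most $m-1$. The sets are independent of $J$, and both are independent of the measurements.

1. Measure arms $1,\dots,J$ at level 1. Let the *leader* $y$ be the first arm attaining the largest cell so far. Keep exactly those arms read so far that lie in $W_y$ and share the leader's cell.
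2. Freeze the leader. Measure the stored arms, if any, at level 2, and keep one with the largest cell.
3. Measure each later arm at level 1, and discard it unless it shares the leader's cell. Otherwise measure it at level 2, and retain one arm with the largest level-2 cell so far.
4. Pull the stored arm for the remaining time.

On $\mathcal E$, arm $y^*=\min G_1$ is the leader at time $J$ whenever $y^*\le J$. Only arms of $G_1$ are then measured at level 2, and the final arm lies in $G_2$ if $i^*$ is among them. So the run is safe if
$$y^*\le J<i^*,\qquad\text{or}\qquad J\ge i^*\text{ and }i^*\in W_{y^*}.\tag{7}$$

*Proof of the lower bound in Theorem 9.* We may assume $\theta<1/9$. Put $\zeta=\sqrt{2\theta}$, $\xi=\zeta/6$ and $\eta=(1-\zeta)\theta$, so that $\eta/\zeta\le\zeta/2$. Choose $J$ with
$$\mathbb P[J\ge i]=S(i):=\sqrt{1-(1-\zeta^2)(i-1)/n}\ \ge\ \zeta\qquad(i\in[n]).$$
For $y\le i\le n$, define
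$$q_{y,i}=\frac{\big(\eta-S(y)+S(i)\big)^+}{S(i)}\in[0,1].$$

We have $S(y)-S(i)\ge\lambda(i-y)$, where $\lambda=(1-\zeta^2)/(2nS(y))$. Also $S(i)>S(y)-\eta$ whenever $q_{y,i}>0$. Therefore
$$\sum_{i\ge y}q_{y,i}\le\frac{\eta+\eta^2/(2\lambda)}{S(y)-\eta}\le\frac{\eta/\zeta+\eta^2n/(1-\zeta^2)}{1-\eta/\zeta}\le\frac{\zeta/2+(1-\zeta)(m-1)}{1-\zeta/2}\le m-1.$$

We draw $W_y$ by systematic sampling (Madow, 1949). Lay half-open intervals of lengths $q_{y,i}$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Then $|W_y|\le m-1$ and $\mathbb P[i\in W_y]=q_{y,i}$.

Given $U$ and the estimates, (7) has probability
$$S(y^*)-S(i^*)+S(i^*)q_{y^*,i^*}\ge\eta.$$
By Lemma 4, the regret is at most $r_0$ with probability at least $(1-\zeta)^2\theta\ge\theta(1-3\sqrt\theta)$. Finally, $r_0\le r$ for large $T$. ∎

## 6 Conclusion

The $T^{2/3}$ lower bound of Maiti, Patil and Khan holds with probability $1-O(\sqrt{m/n})$, and this is optimal for $m\ge2$. Below $T^{2/3}$, the success probability falls in steps located at the multi-pass exponents, and it reaches $m/n$ at square-root regret.

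Two questions remain. Our bounds on the $p$-th step differ by a factor $O(p^2)$, and we know the leading constant only for $p=2$. Also, the high-probability bound needs worst-case arrival order, as Appendix A shows, and we have not determined the optimal success probabilities under random order.

## A Success Probability under Random Order Arrival

The expected-regret bounds of Maiti et al. and Wang extend to a uniformly random arrival order. Theorem 2(a) does not.

**Theorem 10.** *Under uniformly random arrival order, an algorithm with $m=2$ has regret $O((n\ln n)^{3/7}T^{4/7})$ with probability at least $1/16$ on every instance.*

*Proof.* Run Algorithm 3 with $\xi=1/12$ and $W_y=\{y\}$, and let $J$ equal $\lfloor n/2\rfloor$ or $n$ with probability $1/2$ each. Attach the estimates to the arms before they are shuffled. Fix $U$ and the estimates in $\mathcal E$, an event of probability at least $1/2$.

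If $G_1=\{i^*\}$, then (7) holds whenever $J=n$. Otherwise, fix another arm of $G_1$. With probability at least $1/4$, that arm is among the first $\lfloor n/2\rfloor$ and the best arm is not. In that case (7) holds for $J=\lfloor n/2\rfloor$.

Either way, the run is safe with conditional probability at least $1/8$, and Lemma 4 completes the proof. ∎
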